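# Collapse and Error Exponent in the Aggregation of Optimally Compressed Observations of a Binary Markov Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ noisy sensors share a capacity $C$, each compressing its own observations optimally at rate $R=C/L$. For a memoryless binary source at high noise, Murayama and Davis found that the best choice is $R\to0$. We show that this conclusion is reversed for a symmetric binary Markov source with any nonzero correlation, at every noise level $0<p<1/2$. If $L\gg C^3$, the bit error probability of every collective estimator tends to $1/2$. If $C\ll L\ll C^3$, it is at least $\exp\{-(J+o(1))\sqrt{C^3/L}\}$, with an explicit constant $J$. The same bound holds for codes whose distortion is within $o(R)$ of the optimum, and it is attained by codes within $O(R^{7/6})$ of the optimum.

## I. Introduction

A network of fixed capacity can carry detailed reports from a few sensors or coarse reports from many. Murayama and Davis [1], [2] studied this choice for a sequence of independent fair bits. Each sensor observes the sequence through a binary symmetric channel and compresses its observation to the rate-distortion bound. The observer then takes a majority vote. They found that above the noise level $p_0\approx0.211$, the error exponent per unit of capacity is largest when the rate per sensor tends to zero. They call this limit level-0 aggregation.

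Real signals are correlated in time. We ask whether level-0 aggregation keeps its advantage when the source has memory, and how many sensors a given capacity can then support.

The CEO problem [3] does not answer this question, because its encoders need not reproduce their own observations. Individual fidelity requirements appear in robust distributed coding [4] and in compress-and-estimate coding [5]. The closest result we know concerns a single encoder of a Gaussian vector [6]. There, reverse water-filling discards the weak components entirely at low rates. This suggests that all sensors will describe the same slow features of a correlated source. It does not determine what binary reproductions retain, since they must change sign abruptly. Moreover, the rate-distortion function of a binary Markov source has a known closed form only at small distortion [7]. Bounds and block approximations for the remaining range are given in [8]–[10].

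We show that arbitrarily weak Markov memory makes the level-0 exponent zero, and that estimation fails completely beyond the order of $C^3$ sensors. For nearly optimal codes we also find the exact exponent when $C\ll L\ll C^3$. A good code of rate $R$ can change sign only about once in $R^{-1/2}$ symbols. To leading order, only the sensors that change sign between two adjacent symbols help to decide in which order those symbols occurred.

Section II describes the model and Section III states two propositions. They are proved in Section IV and discussed in Section V.

## II. System Model

We keep the sensors of [1], give the source memory, and allow an arbitrary estimator. Rates are measured in nats.

### A. Sensors Observing a Markov Source

Let $X_\mu=\pm1$ be a stationary symmetric Markov chain with $\mathrm E X_\mu X_{\mu+1}=\kappa$, where $0<\kappa<1$. Negative correlation reduces to this case on multiplying every sequence by $(-1)^\mu$.

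Sensor $a=1,\dots,L$ observes $Y_\mu(a)$, which differs from $X_\mu$ with probability $p\in(0,1/2)$, independently for all $\mu$ and $a$. Put $\theta=1-2p$. The covariances of one observed sequence are $c_0=1$ and $c_j=\theta^2\kappa^{|j|}$ for $j\neq0$. We write

$$S=\sum_{j\in\mathbb Z}c_j=1+\frac{2\theta^2\kappa}{1-\kappa},\qquad \Gamma=\sum_{j\in\mathbb Z}|j|c_j=\frac{2\theta^2\kappa}{(1-\kappa)^2}.$$

### B. Individually Optimal Compression

Each sensor maps its block of $M$ observations to a message $Z(a)$ with at most $e^{MR}$ values. The message is decompressed into a reproduction $U(a)\in\{\pm1\}^M$. The codes may differ between sensors and may be designed jointly. The capacity used is $C=LR$.

Let $D(R)$ be the distortion-rate function of $Y$. It is the limit, as $M\to\infty$, of the least expected Hamming distortion per symbol of such a code. A sequence of systems with $M\to\infty$ has *tolerance* $\epsilon\ge0$ if the distortion of every sensor has upper limit at most $D(R)+\epsilon$. The assumption of [1] is $\epsilon=0$.

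### C. Collective Estimator

The estimate $\hat X$ may be any function of the $L$ messages. Define $P_e(R,L,\epsilon)$ as the infimum of

$$\liminf_{M\to\infty}\frac1M\sum_{\mu=1}^M P(\hat X_\mu\neq X_\mu)$$

over all sequences of systems of tolerance $\epsilon$ and all estimators. Lower bounds on $P_e$ therefore apply to the majority vote as well.

## III. Statement of Results

The first proposition limits the number of sensors, and the second gives the decay of the error below that limit. Throughout, $\kappa$ and $p$ are fixed, and constants depend only on them.

### A. Collapse of Large-Scale Aggregation

**Proposition 1.** *There is a constant $K_1$ such that, for all $R>0$, $L\ge1$ and $\epsilon\ge0$,*

$$P_e(R,L,\epsilon)\ \ge\ \frac12-K_1\left\{L\sqrt R\,(R+\epsilon)\right\}^{1/5}.$$

For $\epsilon=0$ the quantity in braces is

$$\gamma=LR^{3/2}=\sqrt{C^3/L}.$$

Hence $P_e(R,L,0)\to1/2$ whenever $L/C^3\to\infty$, even if the capacity diverges.

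### B. Large Deviations Result

**Proposition 2.** *Let $R\to0$ and $\gamma\to\infty$, at any relative speed, and let $0\le\epsilon=o(R)$. Then*

$$\limsup\ -\frac1\gamma\ln P_e(R,L,\epsilon)\ \le\ J:=\frac{2\theta(1-\kappa)}{\sqrt{3\kappa S}}.$$

*There is a constant $K_2$ such that, if also $\epsilon\ge K_2R^{7/6}$, then*

$$P_e(R,L,\epsilon)=\exp\left\{-(J+o(1))\sqrt{C^3/L}\right\}.$$

The tolerance in the second statement is small compared with $1/2-D(R)$, which is of order $R^{1/2}$.

### C. Comparison with the Memoryless Source

The optimality measure of [1] becomes

$$I_p(R)=\limsup_{L\to\infty}\ -\frac1{LR}\ln P_e(R,L,0).$$

Proposition 2 gives $I_p(R)\le(J+o(1))\sqrt R$ as $R\to0$. Uncompressed reports and a majority vote give a positive decay rate for every $p<1/2$. Thus there is no noise level at which level-0 aggregation is optimal.

For example, take $p=1/4$, which exceeds $p_0$. Without memory, the level-0 decay rate of [1] is $\theta^2=1/4$ per nat. With $\kappa=1/2$ we have $J=1/3$, so the decay rate is at most $(1+o(1))\sqrt R/3$.

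## IV. Analysis

We first construct a test channel of very low distortion. We then show that any code with comparable distortion has few sign changes and a nearly prescribed posterior distribution. Both propositions follow from these two steps.

### A. Preliminaries

We write $\mathrm{KL}$ for relative entropy and use the variational inequality

$$\mathrm E_PF\le \mathrm{KL}(P\|Q)+\ln\mathrm E_Qe^F. \tag{1}$$

We also use the following case of Külske's concentration theorem [11, Theorem 1], in its equivalent exponential-moment form. Suppose that

$$Q(y)\propto\exp\Big(\sum_ih_iy_i+\sum_{i<j}b_{ij}y_iy_j\Big)$$

on $\{\pm1\}^M$, with $b$ symmetric and $\max_i\sum_{j\ne i}|b_{ij}|\le1/2$. If changing $y_i$ changes $F$ by at most $d_i$, then

$$\ln\mathrm E_Qe^{F-\mathrm E_QF}\le K_0\sum_id_i^2 \tag{2}$$

with an absolute constant $K_0$.

*Exponential moments.* Put $\psi(h)=\ln\mathrm Ee^{h\cdot X}$ and $P^h(x)=P(x)e^{h\cdot x-\psi(h)}$. Under $P^h$ the source is a Markov chain with

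$$\mathrm E[X_{i+1}|X_i]=\tanh(X_i\operatorname{artanh}\kappa+h_i')$$

for some numbers $h_i'$. This is an affine function of $X_i=\pm1$ with slope in $[0,\kappa]$. Hence $0\le\operatorname{Cov}(X_i,X_j)\le\kappa^{|i-j|}$ under $P^h$, and

$$\|\nabla^2\psi\|\le S_0:=\frac{1+\kappa}{1-\kappa},\qquad \psi(h)\le \frac{S_0|h|^2}{2}. \tag{3}$$

Hoeffding's lemma, applied given $X$, then yields

$$\ln\mathrm Ee^{h\cdot Y}\le(1+S_0)|h|^2/2. \tag{4}$$

*Fourth moments.* For $i\le j\le k\le l$, the moment $\mathrm EY_iY_jY_kY_l$ equals $c_{j-i}c_{l-k}$ if $j<k$, and $c_{l-i}$ if $j=k$. In both cases the fourth cumulant has modulus at most $2\kappa^{l-i}$. Let $\Sigma=(c_{i-j})$ be the covariance matrix of $m$ consecutive observations. For symmetric matrices $G_1,G_2$ with entries in $[-1,1]$, it follows that

$$\operatorname{Cov}(Y^TG_1Y,\,Y^TG_2Y)=2\operatorname{tr}(G_1\Sigma G_2\Sigma)+O(m). \tag{5}$$

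*Scales.* For small $\beta>0$, set

$$m=\lceil\beta^{-4/3}\rceil,\qquad \delta=\beta^2m,\qquad \ell_*=\frac{\sqrt{3\Gamma}}{S\beta},\qquad A=S\sqrt{\Gamma/3}.$$

Then $A\beta^3=\Gamma\beta^2/\ell_*=S^2\beta^4\ell_*/3$. Let $\ell$ be an integer in $[\ell_*/2,\ell_*]$. The quantities $\delta^3$, $\beta^4m$ and $\beta^4\ell^2$ are all $O(\beta^2)$.

We cut the block into *segments* of length $m$. Appending a bounded number of symbols that the encoders ignore has no effect as $M\to\infty$. We may therefore assume that $M$ is divisible by $m$, and by any other fixed integer.

Extend a segment $y\in\{\pm1\}^m$ by zeros, and define

$$W_w(y)=\sum_{i=w}^{w+\ell-1}y_i,\qquad \Lambda(y)=\frac{\beta^2}{2\ell}\sum_{w\in\mathbb Z}W_w(y)^2=\frac{\beta^2}2y^TGy.$$

Here $G_{ij}=r_{i-j}$ and $r_k=(1-|k|/\ell)_+$. By (4) and Minkowski's inequality, $\Lambda(Y)$ is $O(\delta)$ in every fixed $L^n$ norm.

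We have $\sum_kr_k=\ell$, $\sum_k|r_{k+1}-r_k|=2$, and

$$(G\Sigma-SG)_{ij}=\sum_{k\in\mathbb Z}c_{k-j}(r_{i-k}-r_{i-j})-\sum_{k\notin[1,m]}c_{k-j}r_{i-k}.$$

The moduli of these entries therefore sum to at most $2\Gamma m+\Gamma\ell$. Since $\sum_kr_k^2=2\ell/3+O(1)$, we obtain, for $u\in\{\pm1\}^m$,

$$u^T\Sigma G\Sigma u=S^2u^TGu+O(m),\qquad \operatorname{tr}(G\Sigma G\Sigma)=\tfrac23S^2m\ell+O(m+\ell^2). \tag{6}$$

Direct summation for the mean, and (5) and (6) for the variance, give

$$\mathrm E\Lambda=\frac{m\beta^2}2\Big(S-\frac\Gamma\ell\Big)+O(\beta^2),\qquad \operatorname{Var}\Lambda=\frac{S^2\beta^4m\ell}3+O(\beta^2). \tag{7}$$

### B. A Test Channel with Unbiased Window Sums

**Lemma 3.** *Let $\ell=\lfloor\ell_*\rfloor$. There is a channel from a segment $Y$ to a finite-valued output $\Omega$, with functions $U(\Omega)\in\{\pm1\}^m$ and $T_w(\Omega)\in\mathbb R$, such that*

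$$I(Y;\Omega)\le \frac{mS\beta^2}2+O(\beta^2),\qquad \beta\,\mathrm E[U\cdot Y]=m(S\beta^2-A\beta^3)+O(\beta^2). \tag{8}$$

*Moreover, for every $y$ and all $w\ne w'$,*

$$\mathrm E[T_w|y]=W_w(y),\quad |T_w|\le\frac\ell\beta,\quad \mathrm E[(T_w\pm T_{w'})^2|y]\le\big(2+O(\sqrt\beta)\big)\frac{\ell}{\beta^2}. \tag{9}$$

*Proof.* The windows that meet the segment have $2-\ell\le w\le m$. For all other $w$ set $T_w=0$. For each phase $\phi$ modulo $\ell$, the windows with $w\equiv\phi$ partition the segment. Put

$$\Lambda_\phi=\frac{\beta^2}2\sum_{w\equiv\phi}W_w^2,\qquad g_\phi=1+\Lambda_\phi-\Lambda.$$

A bar denotes the average over $\phi$, so that $\overline{\Lambda_\phi}=\Lambda$. Call $y$ *regular* if $\Lambda_\phi\le\sqrt\beta$ for all $\phi$. Each $\Lambda_\phi$ is $O(\beta^{2/3})$ in every fixed $L^n$ norm. By Markov's inequality, the probability of an irregular segment is smaller than any power of $\beta$.

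For irregular $y$, let $\Omega=U=y$ and $T_w=W_w(y)$. For regular $y$, choose $\phi$ with probability $g_\phi/\ell$. Then choose independent signs $\sigma_w$, for $w\equiv\phi$, with means $\beta W_w/g_\phi$. This is possible because $g_\phi=1+O(\sqrt\beta)$ and $\beta^2W_w^2\le2\sqrt\beta$. Let $\Omega=(\phi,\sigma)$, let $U$ equal $\sigma_w$ on window $w$, and set

$$T_w=\frac\ell\beta\,\sigma_w\ \text{ if }w\equiv\phi,\qquad T_w=0\ \text{ otherwise}.$$

For regular $y$ we have $\mathrm E[T_w|y]=W_w$ and $\mathrm E[T_w^2|y]\le(1+\sqrt\beta)\ell/\beta^2$. The cross moment $\mathrm E[T_wT_{w'}|y]$ is either zero or $\ell W_wW_{w'}/g_\phi=O(\sqrt\beta)\ell/\beta^2$. For irregular $y$ we have $|T_w|\le\ell$. This proves (9). Also $\beta\mathrm E[U\cdot y|y]=2\Lambda(y)$ for regular $y$, so (7) gives the second part of (8).

The mutual information is at most the mean divergence of $P_{\Omega|Y}$ from any reference law. Take a uniform phase with fair signs with probability $1-\beta^2$, and a uniform segment with probability $\beta^2$. The irregular segments then contribute a negligible amount.

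A sign of mean $t$ has divergence $f(t)=t^2/2+t^4/12+O(t^6)$ from a fair sign. Put $\Xi=\overline{(\Lambda_\phi-\Lambda)^2}$. For regular $y$, the divergence is $-\ln(1-\beta^2)$ plus

$$\overline{g_\phi\ln g_\phi}+\overline{g_\phi\sum_{w\equiv\phi}f(\beta W_w/g_\phi)}
=\frac\Xi2+(\Lambda-\Xi)+\frac{\beta^4}{12\ell}\sum_wW_w^4+O\big(\overline{\Lambda_\phi^3}\big).$$

Now $\mathrm E\Xi\ge\overline{\operatorname{Var}\Lambda_\phi}-\operatorname{Var}\Lambda$. By (5),

$$\operatorname{Var}\Lambda_\phi\ge\frac{\beta^4}2\sum_{w\equiv\phi}(\mathrm EW_w^2)^2-O(\beta^4m),\qquad \mathrm EW_w^4=3(\mathrm EW_w^2)^2+O(\ell).$$

The mean of the quartic term is therefore at most $\frac12\overline{\operatorname{Var}\Lambda_\phi}+O(\beta^2)$. Consequently

$$I(Y;\Omega)\le\mathrm E\Lambda+\tfrac12\operatorname{Var}\Lambda+O(\beta^2),$$

which is $mS\beta^2/2+O(\beta^2)$ by (7). ∎

*From the channel to block codes.* We use channel simulation by rejection sampling; compare [12]. Suppose that $I(Y;\Omega)<I'<mR$, and let $n=M/m$. Give each sensor an independent list of $\lfloor e^{MR}\rfloor$ words drawn from $P_\Omega^n$. The sensor accepts a word $\omega$ with probability

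$$\min\Big\{1,\ e^{-nI'}\prod_{i=1}^n\frac{P(\omega_i|y^{(i)})}{P(\omega_i)}\Big\},$$

where $y^{(i)}$ is its $i$th segment. It sends the index of the first accepted word, or any index if none is accepted.

In the *ideal system*, the channel of Lemma 3 acts independently on every segment of every sensor. There, by the ergodic theorem, the product above is less than $e^{nI'}$ with probability tending to one. So some word is accepted with probability tending to one, and the coded system approaches the ideal one in total variation as $M\to\infty$.

The $L$ distortions converge in probability to their ideal means. By Markov's inequality we can fix the lists and the acceptance variables so as to keep these distortions and, asymptotically, at most double the error rate of a given estimator.

From now on let $R=S\beta^2/2$. Apply Lemma 3 with $\beta_1=\beta(1-K\beta^{4/3})$ in place of $\beta$, where $K$ is a large constant. Then $I(Y;\Omega)<mR$, and we obtain codes of rate $R$ whose limiting distortion $D_1$ satisfies

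$$1-2D_1=S\beta-A\beta^2+O(\beta^{7/3}). \tag{10}$$

### C. Structure of Good Codes

The redundancy of a source code controls the divergence of its posterior from the optimal backward channel [13]. This fact is applied to estimation in [5]. The optimal channel is not known here, so we use two explicit substitutes. For $\chi\in\{0,1\}$ and $u\in\{\pm1\}^M$, define

$$\Phi_u^\chi(y)=\beta u\cdot y-\chi\sum_{i=1}^{M/m}\Lambda(y^{(i)}),\qquad Q_u^\chi(y)\propto P(y)e^{\Phi_u^\chi(y)}.$$

Let $\mathcal N$ be the set of $\mu$ for which $\mu$ and $\mu+1$ lie in the same segment. For one sensor, put

$$\Delta_\chi=\frac1M\mathrm E\,\mathrm{KL}(P_{Y|Z}\|Q_U^\chi),\qquad \nu=\frac1M\sum_{\mu\in\mathcal N}P(U_\mu\ne U_{\mu+1}).$$

**Lemma 4.** *For small $R$ we have $D_1=D(R)+O(R^{7/6})$. Every sequence of codes of tolerance $\epsilon$ satisfies, for large $M$,*

$$\Delta_0+\beta^2\nu=O(\beta^3+\beta\epsilon). \tag{11}$$

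*If $R\to0$ and $\epsilon=o(R)$, then $\ell$ can be chosen, independently of the code, so that for large $M$*

$$\Delta_1=o(\beta^3),\qquad \nu\le\frac{1+o(1)}{2\ell_*}. \tag{12}$$

*The error terms are uniform over the codes.*

*Proof.* *Step 1: one segment.* Fix $u\in\{\pm1\}^m$, and put $V=\beta u\cdot Y$ and $q(u)=\mathrm Ee^{V-\chi\Lambda}$. By (4), $V$ is $O(\sqrt\delta)$ and $e^{|V|}$ is $O(1)$ in every fixed $L^n$ norm.

The symmetry $Y\mapsto-Y$ gives $q(u)=\mathrm Ee^F$ with $F=\ln\cosh V-\chi\Lambda$. Here $F\le|V|$, and $F$ is $O(\delta)$ in every fixed $L^n$ norm. Taylor expansion yields

$$\ln q(u)+\chi\mathrm E\Lambda=\frac{\mathrm EV^2}2-\frac{\mathrm EV^4}{12}+\frac12\operatorname{Var}\Big(\frac{V^2}2-\chi\Lambda\Big)+O(\delta^3).$$

By (5), $\frac18\operatorname{Var}V^2-\frac1{12}\mathrm EV^4=O(\beta^4m)$. Using (5)–(7) for the other terms, we obtain

$$\ln q(u)+\chi\mathrm E\Lambda=\frac{\beta^2}2u^T\Sigma u+\chi S^2\beta^4\Big(\frac{m\ell}6-\frac{u^TGu}2\Big)+O(\beta^2). \tag{13}$$

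*Step 2: sign changes.* Extend $u$ periodically and let $\rho_k=\sum_{i=1}^m|u_i-u_{i+k}|$. At lag $k$, at most $|k|$ pairs wrap around. Hence

$$u^T\Sigma u=Sm-\sum_{j\in\mathbb Z}c_j\rho_j+O(1),\qquad u^TGu=m\ell-\sum_kr_k\rho_k+O(\ell^2).$$

The triangle inequality gives $\rho_k\le|k|\rho_j/j+j\rho_1$ for every $j\ge1$. Since $\sum_k|k|r_k\le\ell^2/3$,

$$\sum_kr_k\rho_k\le\frac{\ell^2}3\frac{\rho_j}j+j\ell\rho_1. \tag{14}$$

Let $s=\ell/\ell_*$ be close to $1$. Put $\alpha_1=2c_1-(1-s^2)\Gamma\ge0$, and $\alpha_j=2jc_j$ for $j\ge2$. These weights sum to $s^2\Gamma=S^2\beta^2\ell^2/3$. Multiplying (14) by $3\alpha_j/\ell^2$ and summing over $j$ gives

$$S^2\beta^2\sum_kr_k\rho_k\le\sum_{j\in\mathbb Z}c_j\rho_j-b_1\rho_1,\qquad b_1=(1-s^2)\Gamma-O(\beta),$$

where $b_1$ does not depend on $u$. Put $b_0=2c_1$. For both values of $\chi$, (13) now implies

$$\ln q(u)+\chi\mathrm E\Lambda\le m\Big(\frac{S\beta^2}2-\chi sA\beta^3\Big)-\frac{b_\chi\beta^2\rho_1}2+O(\beta^2). \tag{15}$$

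*Step 3: joining the segments.* The normalizing constant of $Q_u^\chi$ is at most the product, over the segments, of the $L^2$ norms of the transfer operators

$$(\mathcal Tf)(x)=\mathrm E[e^{V-\chi\Lambda}f(X_m)\mid X_0=x].$$

In the orthonormal basis $\{1,x\}$, one entry of $\mathcal T$ is $q(u)=1+O(\delta)$. By symmetry, the two off-diagonal entries are

$$\mathrm E[X_i\sinh(V)e^{-\chi\Lambda}]=\mathrm E[X_iV]+O(\delta^{3/2})=O(\beta),\qquad i=0,m.$$

The last entry is

$$\mathrm E[X_0X_m\cosh(V)e^{-\chi\Lambda}]=\kappa^m+\mathrm E[X_0X_m(V^2/2-\chi\Lambda)]+O(\delta^2).$$

This is also $O(\beta)$, because $|\mathrm EX_0Y_iY_jX_m|\le\kappa^{i+m-j}$ for $1\le i\le j\le m$. The Frobenius norm therefore gives $\|\mathcal T\|\le q(u)e^{O(\beta^2)}$.

*Step 4: conclusion.* Let $t=\mathrm E[U\cdot Y]/M$, and let $\mathcal Z(u)$ be the normalizing constant just bounded. By definition,

$$M\Delta_\chi=I(Y;Z)-\mathrm E\Phi_U^\chi(Y)+\mathrm E\ln\mathcal Z(U).$$

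We have $I(Y;Z)\le MS\beta^2/2$, and $\rho_1$ is at least twice the number of sign changes in the segment. Provided $b_\chi\ge0$, Step 3 and (15) give

$$\Delta_\chi+b_\chi\beta^2\nu\le S\beta^2-\chi sA\beta^3-\beta t+O(\beta^{10/3}). \tag{16}$$

Take $\chi=1$ and $1-s$ of order $\beta^{1/3}$. Then every code has $t\le S\beta-A\beta^2+O(\beta^{7/3})$. Comparison with (10) proves the first assertion.

Since $D(R)\le D_1$, a code of tolerance $\epsilon$ satisfies, for large $M$,

$$\beta t\ge S\beta^2-A\beta^3-2\beta\epsilon-O(\beta^{10/3}).$$

Now (16) with $\chi=0$ gives (11). For (12), let $\eta=1-s$ tend to zero so slowly that $\epsilon/\beta^2+\beta^{1/3}=o(\eta)$. Then (16) with $\chi=1$ reads

$$\Delta_1+(2+o(1))\eta\Gamma\beta^2\nu\le(1+o(1))\eta A\beta^3.$$

Both claims follow, since $A\beta/\Gamma=1/\ell_*$. ∎

### D. Proof of Proposition 1

Put $\zeta=L\sqrt R(R+\epsilon)$. By enlarging $K_1$ we may assume that $\zeta$, and hence $R$, is small. Divide the block into cells of length $k=\lceil\zeta^{-1/2}\rceil$, and let $B$ be the list of the sums of $X$ over the cells. We show that the messages reveal little beyond $B$.

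Define $\beta'\le\beta$ by $\tanh\beta'=\theta\tanh\beta$. Passing $Q_u^0$ through the channel $P(x|y)$ gives exactly $P^{\beta'u}$. By data processing,

$$\mathrm E\,\mathrm{KL}(P_{X|Z}\|P^{\beta'U})\le M\Delta_0.$$

For any law $P'$ and vectors $h,d$, inequalities (1) and (3) give

$$\begin{aligned}\mathrm{KL}(P'\|P^{h-d})&=\mathrm{KL}(P'\|P^h)+\mathrm E_{P'}[d\cdot X]+\psi(h-d)-\psi(h)\\
&\le2\,\mathrm{KL}(P'\|P^h)+\psi(h+d)+\psi(h-d)-2\psi(h)\\
&\le2\,\mathrm{KL}(P'\|P^h)+S_0|d|^2.\end{aligned}$$

Let $\tilde U$ repeat the first symbol of $U$ in each cell throughout that cell. Then $\mathrm E|U-\tilde U|^2\le4kM(\nu+1/m)$. Taking $h=\beta'U$ and $d=\beta'(U-\tilde U)$, and using (11), we find

$$\mathrm E\,\mathrm{KL}(P_{X|Z}\|P^{\beta'\tilde U})=O\big(kM(\beta^3+\beta\epsilon)\big).$$

Given $B$, the conditional law of $X$ under $P^{\beta'\tilde u}$ is the same as under $P$. By the chain rule, the last display therefore bounds $I(X;Z|B)$. The messages are independent given $X$, so

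$$\begin{aligned}I(X;Z(1),\dots,Z(L))&\le H(B)+\sum_aI(X;Z(a)|B)\\
&\le M\Big(\frac{\ln(k+1)}k+O(k\zeta)\Big)=O(M\zeta^{2/5}).\end{aligned}$$

Finally, apply (1) to the posterior and the prior of $X$, with $F=\zeta^{1/5}\hat X\cdot X$. By (3), we get $\mathrm E[\hat X\cdot X]=O(M\zeta^{1/5})$. This proves Proposition 1. ∎

### E. Proof of Proposition 2: Lower Bound on the Error

We bound the error caused by exchanging two adjacent symbols. For $\mu\in\mathcal N$ and $x_\mu\ne x_{\mu+1}$, let $x'$ be $x$ with these two symbols exchanged. For one sensor, define

$$1+\lambda_\mu=\frac{P(z|x')}{P(z|x)}=\mathrm E[\varphi_\mu(Y)|x,z],\qquad \varphi_\mu(y)=\frac{P(y|x')}{P(y|x)}.$$

The function $\varphi_\mu$ depends only on $y_\mu$ and $y_{\mu+1}$. Since $p>0$, it lies between two positive constants.

Let $\mathrm E'$ denote the average in which $\mu$ is uniform on $\mathcal N$ and the system is conditioned on $X_\mu\ne X_{\mu+1}$. We claim that

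$$\mathrm E'\lambda_\mu^2\le(8+o(1))\frac{\theta^2\beta^2}{\ell_*},\qquad \mathrm E'|\lambda_\mu|^3=o(\beta^3). \tag{17}$$

Choose $\ell$ as in (12), and let $Q(y)\propto P(y|x)e^{\Phi_u^1(y)}$, where $u$ is the reproduction belonging to $z$. Write $\lambda_\mu=\lambda_\mu^0+\lambda_\mu^1$ with $1+\lambda_\mu^0=\mathrm E_Q\varphi_\mu$.

*The remainder $\lambda^1$.* The couplings of $Q$ have absolute row sums at most $\beta^2\ell=O(\beta)$, so (2) applies. Fix $x$ and $z$, and use (1) and (2) with $F=\alpha\sum_\mu\lambda_\mu^1\varphi_\mu$. The sum is over $\mu\in\mathcal N$ with $x_\mu\ne x_{\mu+1}$. This gives

$$\alpha\sum_\mu(\lambda_\mu^1)^2\le\mathrm{KL}(P_{Y|x,z}\|Q)+O(\alpha^2)\sum_\mu(\lambda_\mu^1)^2.$$

The law $Q$ is the conditional law of $y$ given $x$ under $Q_u^1(y)P(x|y)$. By the chain rule, the divergence on the right has mean at most $M\Delta_1$. Taking $\alpha$ to be a small constant, we obtain $\mathrm E'(\lambda_\mu^1)^2=O(\Delta_1)=o(\beta^3)$.

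*The main term $\lambda^0$.* Let $y'$ be $y$ with the same two symbols exchanged. A change of variables gives

$$1+\lambda_\mu^0=\mathrm E_Q\exp\{\Phi_u^1(Y')-\Phi_u^1(Y)\}.$$

The exchange alters only two window sums, so it changes $\Lambda$ by at most $4\beta^2$. Flipping a single symbol changes $\Phi_u^1$ by $O(\beta)$, so $\mathrm E_QY_i=\theta x_i+O(\beta)$. Therefore

$$\lambda_\mu^0=-\theta\beta(u_\mu-u_{\mu+1})(x_\mu-x_{\mu+1})+O(\beta^2). \tag{18}$$

The events $X_\mu\ne X_{\mu+1}$ are independent, each with probability $\pi_0=(1-\kappa)/2$. The mutual informations of their indicators with $Z$ thus sum to at most $MR$. Pinsker's inequality gives

$$\sum_\mu\mathrm E\big(P(X_\mu\ne X_{\mu+1}|Z)-\pi_0\big)^2\le MR/2.$$

By the Cauchy–Schwarz inequality and (12),

$$\mathrm E'\mathbf 1\{U_\mu\ne U_{\mu+1}\}\le\frac{\pi_0\nu+\sqrt{R\nu/2}}{\pi_0(1-1/m)}\le\frac{1+o(1)}{2\ell_*}.$$

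At a sign change of $u$, the leading term of (18) has modulus $4\theta\beta$. Elsewhere it vanishes. This proves the first part of (17). The second follows from $|\lambda_\mu|^3\le O(\beta)(\lambda_\mu^0)^2+O(1)(\lambda_\mu^1)^2$.

*Testing $x$ against $x'$.* We finish with the usual change of measure. Fix $\mu$ and $x$, write $\lambda(a)$ for the variable $\lambda_\mu$ of sensor $a$, and put $v_a=\lambda(a)/(2+\lambda(a))$. Let $\tilde{\mathrm E}$ refer to independent messages with laws $\frac12[P(z(a)|x)+P(z(a)|x')]$. Then $\tilde{\mathrm E}v_a=0$, and $|v_a|$ is bounded away from $1$.

The two error probabilities of any test between $x$ and $x'$ sum to at least

$$\Theta=\tilde{\mathrm E}\min\Big\{\prod_a(1-v_a),\ \prod_a(1+v_a)\Big\}.$$

By Jensen's inequality,

$$\begin{aligned}-\ln\Theta&\le-\frac12\sum_a\tilde{\mathrm E}\ln(1-v_a^2)+\tilde{\mathrm E}\Big|\sum_a\operatorname{artanh}v_a\Big|\\
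&\le\sum_a\mathrm E\Big[\frac{\lambda(a)^2}8+O(|\lambda(a)|^3)\Bigm|x\Big]+O\Big(\sqrt{\textstyle\sum_a\mathrm E[\lambda(a)^2|x]}\Big).\end{aligned}$$

In the second line we bounded the last term of the first by the modulus of the mean of the sum plus its standard deviation.

The estimate $\hat X_\mu$ is a test between $x$ and $x'$, and $P(x')/P(x)$ is bounded below. Hence the bit error rate is at least a constant times $\mathrm E'\Theta\ge\exp(\mathrm E'\ln\Theta)$. By (17),

$$-\ln P_e\le(1+o(1))\frac{L\theta^2\beta^2}{\ell_*}+O(\sqrt\gamma)+O(1).$$

Since

$$\frac{L\theta^2\beta^2}{\ell_*}=\theta^2\sqrt{\frac8{3S\Gamma}}\;LR^{3/2}=J\gamma, \tag{19}$$

the first assertion of Proposition 2 follows.

### F. Proof of Proposition 2: An Estimator Attaining the Bound

Use the codes of Section IV-B. By Lemma 4 they have tolerance $K_2R^{7/6}$ for a suitable $K_2$. It suffices to analyze the ideal system. Since $\beta_1\sim\beta$, replacing $\beta$ by $\beta_1$ changes (19) only by a factor $1+o(1)$.

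Consider a source segment $x$, extended by zeros. Given $x$, the vectors $(T_w(a))_w$ are independent across sensors, with means $\theta W_w(x)$. Let $\bar T_w=L^{-1}\sum_aT_w(a)$. To estimate $x_\mu$, put $N=\lceil\gamma^2\rceil$ and

$$\mathcal W=\{\mu+j\ell,\ \mu+j\ell+1:\ -N\le j<N\}.$$

Call $\xi\in\{\pm1\}^m$ *plausible* if, for all distinct $w,w'\in\mathcal W$,

$$|\bar T_w-\theta W_w(\xi)|+|\bar T_{w'}-\theta W_{w'}(\xi)|<2\theta.$$

The observer outputs $\xi_\mu$ for some plausible $\xi$, or $+1$ if there is none.

Apply Bernstein's inequality and (9) to each combination $\pm\bar T_w\pm\bar T_{w'}$. For every $x$, the probability that $x$ is not plausible is at most

$$32N^2\exp\Big\{-\frac{4L\theta^2}{(4+o(1))\ell/\beta^2+O(\ell/\beta)}\Big\}=e^{-(J-o(1))\gamma}.$$

Suppose that $x$ and $\xi$ are both plausible. The differences $W_w(\xi)-W_w(x)$ are even integers. By the triangle inequality, at most one of them is nonzero on $\mathcal W$. Since

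$$W_{w+1}(x)-W_w(x)=x_{w+\ell}-x_w,$$

the difference $\xi_{\mu+j\ell}-x_{\mu+j\ell}$ is constant either for $0\le j\le N$ or for $-N\le j\le0$.

If $\xi_\mu\ne x_\mu$, this constant is $-2x_\mu$. Then all $N+1$ positions on that side lie in the segment, and $x$ equals $x_\mu$ at each of them. The probability that the source has this property on either side is at most

$$2\Big(\frac{1+\kappa}2\Big)^N=o(e^{-J\gamma}).$$

Thus $P_e\le e^{-(J-o(1))\gamma}$, and Proposition 2 is proved. ∎

## V. Discussion

For a memoryless source, a low-rate code has no preferred features, and different sensors can report complementary information. With Markov memory, every optimal low-rate code favors the slow features. The proofs show how much of the remaining detail survives. On average, at most about a fraction $1/(2\ell_*)$ of the sensors change sign at a given place, so the useful capacity falls from $C$ to at most the order of $C\sqrt R$.

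The collapse can be avoided at a cost in individual fidelity. Let each sensor spend a fixed fraction $\alpha$ of its rate on raw samples, with different sensors covering different positions as far as possible. At fixed $C$, the error then stays away from $1/2$ as $L\to\infty$. By convexity of $D$, the distortion rises by at most $\alpha(1/2-D(R))=O(\alpha\sqrt R)$. Proposition 1 shows that this order is necessary, because a tolerance $o(\sqrt R)$ still forces the error to $1/2$.

Our lower bounds on the error include exactly optimal codes, whereas the construction uses a tolerance of order $R^{7/6}$. We have not determined whether the constant $J$ is also attained at tolerance zero.
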